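# A Short Convergence Proof for Constructive Neural Networks with Frozen Input Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Kwok and Yeung showed that a network grown greedily, with its input weights frozen and its output weights refitted, converges to any square integrable target. In this paper, we prove their theorem by expanding two squares. The only limit theorem needed is that a nonincreasing sequence of nonnegative numbers converges. Completeness, weak compactness and nonlinear recurrences, one of which enters each earlier proof known to us, are all avoided. The argument holds in any real inner product space and needs no bound on the hidden units. We also recover the convergence results for their other objective functions, together with their rates.**

*Keywords*— **Constructive algorithms, convergence, input weight freezing, orthogonal greedy algorithm.**

## I. Introduction

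A constructive algorithm, such as cascade-correlation [1], builds a feedforward network one hidden unit at a time. To keep each step cheap, the weights entering a unit are frozen once the unit is installed. Universal approximation theorems then no longer guarantee success, since a good network may exist without being reachable by irrevocable choices. A separate convergence proof is needed.

### A. The Convergence Theorem

Kwok and Yeung [2, Theorem 1] gave such a proof when each new unit maximizes its normalized squared inner product with the residual error. In approximation theory, their procedure is called orthogonal matching pursuit [3] or the orthogonal greedy algorithm [4]. A simplification must therefore be measured against that literature as well.

### B. How to Show that the Error Vanishes

The usual first step is to show that the residual error becomes asymptotically orthogonal to each candidate unit. There are three main ways to finish:

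1. **By completeness** [2], [5]: show that the residuals have a limit, and identify it as zero.
2. **By weak compactness** [6]: identify every weak cluster point as zero, and then pass from weak to strong convergence.
3. **By a recurrence** [7]: derive and solve a nonlinear recurrence for the excess error over a comparison network.

We observe that none of these is necessary. If a finite comparison network is held fixed while the constructed network grows, one expansion of a square shows that the limiting error is at most the error of the comparison network. The inequalities involved are known. What we contribute is this way of combining them, which removes the remaining steps of the earlier proofs.

### C. Organization of this Paper

Section II describes the algorithm and states the results. Section III compares the proof with its closest predecessors, and Section IV considers inexact training. Section V concludes. The Appendix contains all the proofs, none of which relies on a cited result.

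## II. Convergence under the Objective Functions

Let $\mathcal H$ be a real inner product space, not necessarily complete. The case treated in [2] is $\mathcal H=L^2(\mu)$, with $\mu$ a measure on the input space $X$. Let $f\in\mathcal H$ be the target, and let $\Gamma\subset\mathcal H\setminus\{0\}$ be the set of candidate hidden unit functions. We write $\operatorname{span}(\Gamma)$ for the set of their *finite* linear combinations.

Start from $f_0=0$, and denote the residual error by $e_n=f-f_n$. The $n$th unit is installed in two steps:

1. *Input training*: select $g_n\in\Gamma$ by maximizing an objective function.
2. *Output training*: let $f_n$ be the least-squares fit to $f$ from $\operatorname{span}\{g_1,\ldots,g_n\}$.

As in [2], a statement about maximizers presupposes that they exist. Section IV removes this requirement. From output training we use only

$$\|e_{n+1}\|\le\|e_n-\beta g_{n+1}\|\qquad\forall\beta\in\mathbb R, \tag{1}$$

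which holds because $f_n+\beta g_{n+1}$ competes in the fit, and

$$\langle e_n,f_n\rangle=0, \tag{2}$$

which follows from the normal equations $\langle e_n,g_j\rangle=0$, $j\le n$.

### A. Convergence for $S_1$ and $S_2$

In their population form, the first two objective functions of [2] are

$$S_1(g)=\frac{\langle e_{n-1},g\rangle^2}{\|g\|^2},\qquad S_2(g)=\langle e_{n-1},g\rangle^2 .$$

*Theorem 1:* Let $\operatorname{span}(\Gamma)$ be dense in $\mathcal H$. If each $g_n$ maximizes $S_1$ over $\Gamma$, then $\|f-f_n\|\to0$.

(See the Appendix for the proofs.)

This contains Theorem 1 of [2], which assumes in addition that $\mathcal H=L^2$ and that $\|g\|<b$ for all $g\in\Gamma$.

The idea is to test the residuals against a finite network $h$ instead of the target $f$. For such an $h$, the relation $\langle e_n,h\rangle\to0$ follows from the case of a single unit by linearity alone. On the other hand, $h$ can improve on the squared error of $f_n$ by at most $2\langle e_n,h\rangle$. Hence no finite network does better than the limiting error.

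The same argument applies whenever there are constants $0<c(g)<\infty$, independent of $n$, such that

$$|\langle e_{n-1},g\rangle|\le c(g)\,\frac{|\langle e_{n-1},g_n\rangle|}{\|g_n\|}\qquad\forall g\in\Gamma,\ n\ge1. \tag{3}$$

Maximizing $S_1$ gives (3) with $c(g)=\|g\|$. If $\|g\|<b$ on $\Gamma$, maximizing $S_2$ gives (3) with $c(g)=b$. The next statement therefore contains Corollary 1 of [2].

*Corollary 1:* If $\operatorname{span}(\Gamma)$ is dense in $\mathcal H$ and (3) holds, then $\|f-f_n\|\to0$.

Rates play no part in the convergence proof, but they can be obtained with little extra work.

*Proposition 1:* Assume (3). Let $h=\sum_{j=1}^m v_jg_j^*$ with $g_j^*\in\Gamma$, and put $B=\sum_j|v_j|\,c(g_j^*)$. Then, for $n\ge1$,

$$\|e_n\|\le\|f-h\|+\frac{B}{\sqrt n}. \tag{4}$$

If $f=h\ne0$, then also

$$\|e_n\|^2<\frac{B^2\|e_0\|^2}{n\|e_0\|^2+B^2}. \tag{5}$$

The right side of (5) increases with $B$. Moreover, $B\le m\max_j|v_j|\|g_j^*\|$ for $S_1$, and $B\le bm\max_j|v_j|$ for $S_2$. Propositions 2 and 3 of [2] follow.

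### B. Convergence for $S_{cascor}$ and $S_3$

Now let $\mathcal H=L^2(\mu)$ with $0<\mu(X)<\infty$. Write $u^\circ=u-\bar u$, where $\bar u$ is the mean of $u$. The output unit is given a bias, so that $f_n$ is the least-squares fit from $\operatorname{span}\{1,g_1,\ldots,g_n\}$ for $n\ge0$. The remaining objective functions, maximized over the nonconstant units, are

$$S_3(g)=\frac{\langle e_{n-1}^\circ,g^\circ\rangle^2}{\|g^\circ\|^2},\qquad S_{cascor}(g)=|\langle e_{n-1}^\circ,g^\circ\rangle| .$$

*Corollary 2:* Let $\operatorname{span}(\Gamma)$ be dense in $L^2(\mu)$. Suppose that each $g_n$ maximizes $S_3$, or that $\Gamma$ is bounded in norm and each $g_n$ maximizes $S_{cascor}$. Then $\|f-f_n\|\to0$.

In [2], this case involves constructing a quotient space and proving it complete. That work is not needed here, because Theorem 1 makes no completeness assumption.

## III. Related Work on the Convergence Proof

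The proof of Theorem 1 consists of inequalities (6) and (7) in the Appendix. The first is the standard estimate for the decrease in error. It is used by Jones [8] for projection pursuit, and is common to all the proofs in Table I. They differ in what comes after it.

**Table I.** Steps that follow the estimate for the decrease in error.

| Proof | Remaining steps |
|---|---|
| Kwok and Yeung [2] | Prove $\lVert e_n-e_m\rVert^2=\lVert e_n\rVert^2-\lVert e_m\rVert^2$ for $m>n$; deduce the Cauchy property; obtain a limit by completeness; show that it is orthogonal to $\Gamma$; apply density. |
| Le Bris *et al.* [6, Theorem 2] | Extract a weakly convergent subsequence; show that its limit is orthogonal to $\Gamma$; apply density; return to the full sequence; upgrade to strong convergence by orthogonality. |
| Barron *et al.* [7, Theorem 2.3] | Introduce the $\ell_1$ norm of a comparison network; bound the greedy correlation from below; derive a quadratic recurrence; check its initial condition by cases; solve it by induction; apply density. |
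| This paper | Use linearity; expand one square and let $n\to\infty$; apply density. |

The shortest earlier argument known to us is that of Le Bris, Lelièvre and Maday [6]. It is written for tensor products in a Sobolev space, but applies to general $\Gamma$. It ends with $\|e_n\|^2=\langle e_n,f\rangle\to0$, and so must first prove weak convergence. One could replace compactness there by the lemma that a bounded sequence is weakly null if it is so on a dense subspace. That lemma needs its own approximation argument. In our proof, the single line (7) replaces both the proof of weak convergence and the passage to strong convergence.

Inequality (7) is the tangent inequality for the convex function $u\mapsto\|f-u\|^2$, combined with (2). Barron, Cohen, Dahmen and DeVore [7, (2.33)–(2.34)] use essentially this inequality, with $\langle e_n,h\rangle$ bounded through the $\ell_1$ norm of $h$, to set up their recurrence. Cancès, Ehrlacher and Lelièvre [9] use a tangent inequality for a greedy algorithm without refitting, after proving weak convergence by compactness. Our proof can thus be viewed as taking the limit, as in [6] and [9], directly in the inequality of [7].

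As for rates, the order $n^{-1/2}$ is due to DeVore and Temlyakov [4]. Bound (4) corresponds to [7, (2.32)], which has $2B$ in place of $B$. The telescoping of reciprocals in our proof of it is a standard device; see, for example, [10, Lemma 5.1].

## IV. Some Remarks on Inexact Training

### A. Input Training

The supremum of $S_1$ need not be attained. It is finite, however, so for any fixed $0<t<1$ some unit achieves at least $t^2$ times the supremum. Such units satisfy (3) with $c(g)=\|g\|/t$, and Corollary 1 applies. This is the weak selection rule of [5], [8].

### B. Output Training

For convergence, it is enough that (1) holds and that $\langle e_n,f_n\rangle\to0$. The lower bound in (7) then acquires the term $2\langle e_n,f_n\rangle$, which vanishes in the limit. These conditions correspond to the error reduction and approximate biorthogonality conditions of Dereventsov and Temlyakov [11], who prove convergence in a more general setting.

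## V. Conclusion

In this paper, the convergence theorem of Kwok and Yeung has been reduced to two expansions of a square. The first shows that the residuals become orthogonal to every finite network, and the second shows that no finite network can then beat the limiting error. The earlier proofs are already fairly short, so the gain lies mainly in the steps and tools removed. As in [2], the convergence results concern linear output units and population objective functions, rather than their estimates from a finite training set.

## Appendix: Proofs

*Theorem 1:* Let $\operatorname{span}(\Gamma)$ be dense in $\mathcal H$. If each $g_n$ maximizes $S_1$ over $\Gamma$, then $\|f-f_n\|\to0$.

*Proof.* Rescaling the units changes neither $S_1$ nor the fits, so let all units have norm one. Take $\beta=\langle e_n,g_{n+1}\rangle$ in (1). By the choice of $g_{n+1}$, every $g\in\Gamma$ satisfies

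$$\|e_{n+1}\|^2\le\|e_n-\beta g_{n+1}\|^2=\|e_n\|^2-\beta^2\le\|e_n\|^2-\langle e_n,g\rangle^2. \tag{6}$$

Hence $\|e_n\|$ decreases to some $r\ge0$, and $\langle e_n,g\rangle\to0$. For any fixed $h\in\operatorname{span}(\Gamma)$, linearity gives $\langle e_n,h\rangle\to0$, and so, by (2),

$$\|f-h\|^2=\|e_n+(f_n-h)\|^2\ge\|e_n\|^2-2\langle e_n,h\rangle\;\longrightarrow\;r^2. \tag{7}$$

By density, the left side can be made arbitrarily small. Thus $r=0$. □

*Corollary 1:* If $\operatorname{span}(\Gamma)$ is dense in $\mathcal H$ and (3) holds, then $\|f-f_n\|\to0$.

*Proof.* Take $\beta=\langle e_n,g_{n+1}\rangle/\|g_{n+1}\|^2$ in (1). With (3), this gives

$$\|e_n\|^2-\|e_{n+1}\|^2\ge\frac{\langle e_n,g_{n+1}\rangle^2}{\|g_{n+1}\|^2}\ge\frac{\langle e_n,g\rangle^2}{c(g)^2}\qquad\forall g\in\Gamma. \tag{8}$$

Use (8) in place of (6) in the preceding proof. □

*Proposition 1:* Assume (3), and let $h=\sum_j v_jg_j^*$ and $B=\sum_j|v_j|\,c(g_j^*)$. Then (4) holds for $n\ge1$, and so does (5) if $f=h\ne0$.

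*Proof.* Write $r_k=\|e_k\|$, which is nonincreasing by (8). Both claims are immediate if $r_n=0$, so assume $r_n>0$. For $0\le k<n$, relations (2) and (8) and the Cauchy–Schwarz inequality give

$$r_k^2=\langle e_k,f-h\rangle+\langle e_k,h\rangle\le r_k\|f-h\|+B\sqrt{r_k^2-r_{k+1}^2}.$$

Put $D_k=r_{k+1}^{-2}-r_k^{-2}$ and divide by $r_k^2$:

$$1\le\frac{\|f-h\|}{r_k}+B\,\frac{r_{k+1}}{r_k}\sqrt{D_k}. \tag{9}$$

The sum of the $D_k$ telescopes, so some $k<n$ has $D_k\le(r_n^{-2}-r_0^{-2})/n$. Fix this $k$. Since $r_n\le r_{k+1}\le r_k$, the right side of (9) is at most $(\|f-h\|+B/\sqrt n)/r_n$. This proves (4).

If $f=h$, then (9) forces $D_k>0$, so that $r_{k+1}<r_k$. Therefore

$$1<B^2D_k\le \frac{B^2}{n}\left(r_n^{-2}-r_0^{-2}\right),$$

which rearranges to (5). □

*Corollary 2:* In the setting of Section II-B, let $\operatorname{span}(\Gamma)$ be dense. Then $\|f-f_n\|\to0$ under $S_3$, and also under $S_{cascor}$ if $\Gamma$ is bounded in norm.

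*Proof.* Let $\mathcal H^\circ$ be the space of functions in $L^2(\mu)$ with mean zero, and let $\Gamma^\circ=\{g^\circ:g\in\Gamma\}\setminus\{0\}$. Centering is a linear map onto $\mathcal H^\circ$ that does not increase norms. So $\operatorname{span}(\Gamma^\circ)$ is dense in $\mathcal H^\circ$, and $\Gamma^\circ$ is bounded whenever $\Gamma$ is.

Constants are orthogonal to $\mathcal H^\circ$. Hence $f_n$ equals $\bar f$ plus the least-squares fit to $f^\circ$ from $\operatorname{span}\{g_1^\circ,\ldots,g_n^\circ\}$. It follows that $e_n=e_n^\circ$ is the residual of the algorithm without bias, run on $f^\circ$ with the units $\Gamma^\circ$. For that algorithm, $S_3$ is $S_1$ and $S_{cascor}^2$ is $S_2$. Apply Theorem 1 and Corollary 1 in $\mathcal H^\circ$. □
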